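\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\att}{\mathrm{att}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\side}{\mathrm{side}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\Route}{\mathrm{Route}}
\newcommand{\Track}{\mathrm{Track}}
\newcommand{\eqq}{=^{?}}

\title{A Decision Algorithm for Quadratic Graph Unification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph unification asks whether the variable hyperedges in a finite system of graph equations can be replaced with finite graphs so that the two sides of each equation become isomorphic. We present an algorithm that decides this question for \emph{quadratic} systems, in which every variable occurs at most twice. Neither the rank of the variables nor the shape of the graphs is restricted. The bound on occurrences is exact: the problem is undecidable if a single variable may occur three times. As an application, we consider unconditional GP~2 rule schemata whose labels use no operation other than list concatenation. For two finite sequences of such schemata, it is decidable whether some host graph can be transformed by both into the same result. For three single rules the corresponding question is undecidable, even with constant labels.
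\end{abstract}

\section{Introduction}

The static analysis of graph programs leads to equations. To construct the critical pairs of GP~2 rule schemata, Hristakiev and Plump \cite{HP17} solve equations between list expressions. They obtain finitely many most general solutions by forbidding repeated list variables. Their variables stand for labels, but a rule application involves a second unknown: the part of the host graph outside the match. This unknown is necessarily repeated, because it is present both before and after the step. Asking whether a loop can return to an isomorphic graph after $n$ steps, or whether two rules can produce the same result, therefore amounts to solving equations in which \emph{graph} variables occur twice.

Such equations were introduced by Plump and Habel \cite{PH96}, with hyperedges as variables and hyperedge replacement as substitution. They decided a restricted form of the problem through linear Diophantine equations. We know of no published work that settles the general problem, or its \emph{quadratic} case with at most two occurrences per variable. For words and for tree contexts, unification is decidable without any bound on occurrences \cite{Mak77,Jez19}, and the quadratic cases can be decided by transformations that keep the equations small \cite{RD99,Lev96}. These methods use the sequential or tree structure of the solutions.

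Graph equations offer no such structure. For example, consider
\begin{equation}\label{eq:grid}
X(x_1,x_2,x_3,x_4)+a(y,x_1)+b(y,x_2)\ \eqq\ X(x_1',x_2',x_3',x_4')+a(x_4',z)+b(x_3',z),
\end{equation}
where each summand is an edge, written with its label and its nodes, and $X$ is the only variable. For $j\ge2$ and $n\ge2j$, let $W_{n,j}$ have the nodes $1,\dots,n$, all $a$-edges $i\to i+1$ and all $b$-edges $i\to i+j$. Replacing $X$ with $W_{n,j}$, attached at the nodes $1,j,n+1-j,n$, turns both sides into $W_{n+1,j}$. Thus the solutions of this small equation contain arbitrarily large grids.

This paper determines how many occurrences of a variable can be allowed. In Section~\ref{sec:unif} we present an algorithm that decides unifiability of quadratic problems (Theorem~\ref{thm:main}). In Section~\ref{sec:rules} we apply it to rule schemata, and show that a third occurrence of one variable makes the problem undecidable (Theorem~\ref{thm:three}). In particular, general graph unification is undecidable.

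Our algorithm does not decompose the solution graphs. It follows each node and each edge through the isomorphisms, much as one follows an orbit in the study of pseudo-similar vertices \cite{GK82}, and records the variables visited. The word recorded for an edge factorises into words recorded for nodes, once for each of its attachments. The number of factors is unbounded, so we obtain word constraints with unknowns under a Kleene star. These extend the word equations with involution and regular constraints of \cite{DGH05}. Section~\ref{sec:bound} proves the bound needed to decide them. It builds on two ideas from word unification: treating the lengths of one-letter blocks as unknowns, as in \cite{Jez16}, and comparing factorisations of a shortest solution at different scales, as in \cite{Pla99}. Because of the stars, the block lengths are subject to divisibility conditions, which also arise in the work of Lin and Majumdar on length constraints \cite{LM21}.

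\section{Graphs with Variables}

Every \emph{label} has a rank in $\mathbb N$ and is either a \emph{constant} or a \emph{variable}. A \emph{graph} consists of finite sets of nodes and edges, and a sequence of nodes called its \emph{points}. Each edge $e$ has a label $\lab(e)$ and attachment nodes $\att_1(e),\dots,\att_k(e)$, where $k$ is the rank of $\lab(e)$. Nodes may be repeated among the attachments and among the points. Isomorphisms preserve labels, attachments and the sequence of points.

A \emph{substitution} $\sigma$ assigns to each variable $X$ of rank $k$ a graph $\sigma(X)$ with $k$ points. It is \emph{proper} if the points of each $\sigma(X)$ are pairwise distinct. The graph $G\sigma$ is obtained by replacing every variable edge $o$ of $G$ with a fresh copy of $\sigma(\lab(o))$, whose $i$-th point is fused with $\att_i(o)$. The points of $G\sigma$ are those of $G$.

\begin{definition}[Unification problem]
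A \emph{unification problem} $P$ is a finite set of equations $G\eqq H$ between graphs with equally many points. These graphs, the \emph{sides} of $P$, are taken to be pairwise disjoint. A \emph{unifier} is a substitution $\sigma$ with $G\sigma\cong H\sigma$ for every equation. The problem is \emph{quadratic} if each variable labels at most two edges in all sides together.
\end{definition}

We write $G^*$ for the side opposite to $G$, and $\side(x)$ for the side containing a node or edge~$x$. The variable edges of $P$ are its \emph{occurrences}. The nodes and the constant edges of $P$ are its \emph{explicit items}.

\section{Unification}\label{sec:unif}

We first define the word constraints to which quadratic problems are reduced. Then we give the algorithm and prove it correct, postponing the proof of one lemma to Section~\ref{sec:bound}.

\subsection{Preliminaries}

An \emph{involution} is a map $a\mapsto\bar a$ with $\bar{\bar a}=a$. It extends to words by $\overline{a_1\cdots a_n}=\bar a_n\cdots\bar a_1$.

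\begin{definition}[Intersection system]
Let $A$ and $U$ be disjoint finite sets of \emph{letters} and \emph{unknowns}, each with an involution without fixed points. An \emph{intersection system} $S$ is a finite set of \emph{constraints} $(L_1,\dots,L_k)$, where each $L_i$ is a regular language over $A\cup U$. A \emph{solution} is a morphism $h\colon(A\cup U)^*\to A^*$ that fixes the letters, satisfies $h(\bar u)=\overline{h(u)}$ for $u\in U$, and satisfies
\[ h(L_1)\cap\dots\cap h(L_k)\neq\emptyset \]
for every constraint. A word in this intersection is a \emph{witness}. A solution is \emph{minimal} if its length $|h|=\sum_{u\in U}|h(u)|$ is as small as possible.
\end{definition}

For $w\in A^*$, let $S[u\mapsto w]$ be the system obtained by substituting $w$ for $u$ and $\bar w$ for $\bar u$ in all languages. It can be computed from $S$ and has two unknowns fewer. Its solutions correspond to the solutions of $S$ with $h(u)=w$.

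\begin{lemma}[Bound Lemma]\label{lem:bound}
From an intersection system $S$ with $U\ne\emptyset$ one can compute a number $N(S)$ such that every minimal solution $h$ has $|h(u)|\le N(S)$ for at least one $u\in U$.
\end{lemma}

\subsection{Unification Algorithm}

\paragraph{Preprocessing.}
Let $P$ be quadratic. First, choose for every variable $X$ an equivalence relation on its attachment positions, saying which points of $\sigma(X)$ coincide. At each occurrence of $X$, fuse the nodes at equivalent positions and keep one position per class. Then $P$ has a unifier if and only if one of the finitely many resulting problems has a proper unifier. This step is omitted if proper unifiers are sought.

Second, add a disjoint copy of all equations, in which the variables that occur twice are renamed and the variables that occur once are kept. This does not affect the existence of a proper unifier. In the resulting \emph{preprocessed} problem, every variable occurs exactly twice. We write $\bar o$ for the other occurrence with the same label as $o$.

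\paragraph{Pairings, routes and tracks.}
A \emph{pairing} of a preprocessed problem $P$ is an involution $x\mapsto\bar x$ without fixed points on the explicit items. It must map nodes to nodes, edges to edges with the same label, and the $i$-th point of each side $G$ to the $i$-th point of $G^*$.

Given a pairing $\pi$, let $A$ be the set of occurrences of $P$ and $U$ the set of its nodes. For an explicit item $x$, let $\Route(x)$ consist of the words $o_1\cdots o_n\in A^*$ such that
\[ \side(o_1)=\side(x)^*,\qquad \side(o_{j+1})=\side(\bar o_j)^*\quad(1\le j<n),\qquad \side(\bar x)=\side(\bar o_n)^*. \]
The empty word $\varepsilon$ belongs to $\Route(x)$ if and only if $\side(\bar x)=\side(x)^*$.

For nodes $v,v'$, let $\Track(v,v')$ consist of the words $v_0a_1v_1\cdots a_mv_m$ with $m\ge0$, $v_l\in U$ and $a_l\in A$ such that $v_0=v$, $\bar v_m=v'$, and for each $l\ge1$ there is a position $t$ with
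\begin{equation}\label{eq:port}
\att_t(a_l)=\bar v_{l-1}\quad\text{and}\quad\att_t(\bar a_l)=v_l .
\end{equation}
Both languages are regular, since they are defined by conditions on first, last and adjacent symbols. The intersection system $S(P,\pi)$ has the following constraints:
\begin{enumerate}
\item[(C1)] $(\{v\},\Route(v))$ for each node $v$;
\item[(C2)] $(\{v\},\{\varepsilon\})$ for each point $v$;
\item[(C3)] $\bigl(\Route(e),\Track(\att_1(e),\att_1(\bar e)),\dots,\Track(\att_k(e),\att_k(\bar e))\bigr)$ for each constant edge $e$, where $k$ is its rank.
\end{enumerate}

\begin{example}
Let $o$ be the occurrence on the right of equation~\eqref{eq:grid}. The unifier $W_{n,j}$ corresponds to pairing $y,x_1,x_2,x_3,x_4$ with $x_1',x_2',x_3',x_4',z$, in this order, and to the solution
\[ h(y)=h(x_4)=\varepsilon,\qquad h(x_1)=h(x_3)=o^{j-2},\qquad h(x_2)=o^{n-2j}. \]
The constraint of the left $b$-edge has the witness $h(y\,o\,x_1\,o\,x_2)=o^{n-j}=h(x_2\,o\,x_3\,o\,x_4)$.
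\end{example}

\paragraph{The algorithm.}
The algorithm is shown in Figure~\ref{fig:alg}. It tries all pairings, and solves each intersection system by eliminating its unknowns one pair at a time.

\begin{figure}[ht]
\begin{center}
\begin{tabular}{ll}
$\mathsf{Unify}(P)$: & \texttt{foreach} problem $P'$ obtained by preprocessing $P$\\
& \quad\texttt{foreach} pairing $\pi$ of $P'$\\
& \qquad\texttt{if} $\mathsf{Solve}(S(P',\pi))$ \texttt{return} true\\
& \texttt{return} false\\[1ex]
$\mathsf{Solve}(S)$: & \texttt{if} $U=\emptyset$\\
& \quad\texttt{return} whether $L_1\cap\dots\cap L_k\ne\emptyset$ for all constraints\\
& \texttt{foreach} $u\in U$ and $w\in A^*$ with $|w|\le N(S)$\\
& \quad\texttt{if} $\mathsf{Solve}(S[u\mapsto w])$ \texttt{return} true\\
& \texttt{return} false
\end{tabular}
\end{center}
\caption{Deciding quadratic unification problems}\label{fig:alg}
\end{figure}

\subsection{Termination and Soundness}

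\begin{lemma}\label{lem:solve}
$\mathsf{Solve}(S)$ terminates, and returns true if and only if $S$ has a solution.
\end{lemma}
\begin{proof}
We use induction on $|U|$. For $U=\emptyset$ the procedure tests intersections of regular languages. Otherwise it makes finitely many calls with fewer unknowns. By Lemma~\ref{lem:bound}, $S$ is solvable if and only if one of the systems in these calls is.
\end{proof}

Both directions of the reduction use the following picture. For a proper substitution $\sigma$, let $\Omega$ be the disjoint union of the graphs $G\sigma$, over all sides $G$. Every node or edge of $\Omega$ is either explicit or a \emph{copy} $(o,c)$, where $o$ is an occurrence and $c$ is an edge or a non-point node of $\sigma(\lab(o))$. Each such $c$ has exactly two copies. A \emph{trail} with word $o_1\cdots o_n$ is a sequence
\begin{equation}\label{eq:trail}
x,\ (o_1,c_1)\ ;\ (\bar o_1,c_1),\ (o_2,c_2)\ ;\ \dots\ ;\ (\bar o_n,c_n),\ x'
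\end{equation}
with explicit ends $x,x'$. For $n=0$ it is $x,x'$. The pairs separated by semicolons are its \emph{links}. They will be the pairs of items exchanged by the isomorphisms.

\begin{lemma}[Soundness]\label{lem:sound}
If $P$ is preprocessed and $S(P,\pi)$ has a solution $h$, then $P$ has a proper unifier whose graphs contain only constants from $P$ as labels.
\end{lemma}
\begin{proof}
Choose one item $x$ from each pair $\{x,\bar x\}$. Let $w_x=o_1\cdots o_n$ be $h(x)$ if $x$ is a node, and a witness of (C3) if $x$ is an edge. Starting with graphs $\sigma(X)$ that consist of distinct points only, add a new item $x^j$ to $\sigma(\lab(o_j))$ for $j=1,\dots,n$. This item is a node if $x$ is a node, and otherwise an edge with the label of $x$. Taking $c_j=x^j$ in \eqref{eq:trail} gives a trail from $x$ to $\bar x$. For a node $x$ we also name $x^j$ by $\bar x^{\,n+1-j}$. Then the reversed trail runs from $\bar x$ to $x$ through $\bar x^{\,1},\dots,\bar x^{\,n}$ and has the word $\overline{h(x)}=h(\bar x)$.

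Every item of $\Omega$ lies in exactly one link. Let $\varphi$ exchange the two items of each link. Since $w_x\in\Route(x)$, they lie on opposite sides. So $\varphi$ maps the nodes and edges of $G\sigma$ bijectively to those of $G^*\sigma$ and preserves labels. It preserves points by (C2) and the definition of a pairing.

It remains to attach the new edges. Let $e$ be a chosen edge and $i$ an attachment position. By (C3) there is a word $v_0a_1v_1\cdots a_mv_m$ in $\Track(\att_i(e),\att_i(\bar e))$ with
\[ w_e=h(v_0)\,a_1\,h(v_1)\cdots a_m\,h(v_m). \]
If the $j$-th letter of $w_e$ is the $j'$-th letter of the factor $h(v_l)$, put $\att_i(e^j)=v_l^{j'}$. If it is the separator $a_l$, let $\att_i(e^j)$ be the $t$-th point, with $t$ as in \eqref{eq:port}. In both cases this node belongs to the same graph $\sigma(X)$ as $e^j$. In the second case the two copies of $e^j$ are attached to $\bar v_{l-1}$ and $v_l$.

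Hence, applying $\att_i$ to the trail of $e$ gives the trails of $v_0,\dots,v_m$, one after the other. Links are sent to links, so $\varphi$ commutes with $\att_i$. Thus $\varphi$ restricts to isomorphisms $G\sigma\to G^*\sigma$.
\end{proof}

\subsection{Completeness}

\begin{lemma}[Completeness]\label{lem:complete}
If a preprocessed problem $P$ has a proper unifier $\sigma$, then $S(P,\pi)$ has a solution for some pairing $\pi$.
\end{lemma}
\begin{proof}
Choose an isomorphism for each equation. Together with their inverses they form an involution $\varphi$ on the items of $\Omega$. A second involution $\psi(o,c)=(\bar o,c)$ is defined on the copies. Neither has a fixed point. Join each item to its images under $\varphi$ and $\psi$. Then explicit items have degree one and copies have degree two. As $\Omega$ is finite, the component of an explicit item $x$ is a path to a different explicit item $\bar x$. This path is a trail whose links are given by $\varphi$. Let $w_x$ be its word.

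The map $x\mapsto\bar x$ is a pairing, because $\varphi$ and $\psi$ preserve the kind and the label of an item and $\varphi$ preserves points. Also $w_{\bar x}=\overline{w_x}$, and $w_x\in\Route(x)$ because $\varphi$ exchanges opposite sides. So $h(v)=w_v$ respects the involution and satisfies (C1) and (C2).

For (C3), apply $\att_i$ to the trail of a constant edge $e$. The resulting sequence runs from $\att_i(e)$ to $\att_i(\bar e)$, and each link is sent to two nodes exchanged by $\varphi$. Consider consecutive copies $(o,c)$ and $(\bar o,c)$ in the trail. If $\att_i(c)$ is not a point, their images are two copies exchanged by $\psi$. If $\att_i(c)$ is the $t$-th point, their images are the explicit nodes $\att_t(o)$ and $\att_t(\bar o)$. Splitting the sequence at the steps of the second kind leaves complete trails of nodes $v_0,\dots,v_m$. The occurrences $a_1,\dots,a_m$ at these steps satisfy \eqref{eq:port}, and $w_e=h(v_0a_1v_1\cdots a_mv_m)$. This holds for every $i$, so $w_e$ is a witness.
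\end{proof}

Lemmas \ref{lem:solve} to \ref{lem:complete} give the main result.

\begin{theorem}[Decidability]\label{thm:main}
For every quadratic unification problem $P$, $\mathsf{Unify}(P)$ terminates, and it returns true if and only if $P$ has a unifier. It is also decidable whether $P$ has a proper unifier.
\end{theorem}

\section{Proving the Bound Lemma: Derived Systems}\label{sec:bound}

We present an intersection system by a single finite automaton over $A\cup U$ without $\varepsilon$-transitions, in which each language has its own initial and final states. A \emph{generalised system} is defined in the same way, except that its alphabet may be infinite and may contain letters with $\bar a=a$. It still has finitely many states and unknowns.

The plan is to cut a minimal solution into pieces and to regard the pieces as the letters of a generalised system. If all values $h(u)$ are long, this can be done at many scales while the size of the system stays bounded. Two scales then give essentially the same system. Replacing the coarse pieces with fine ones yields a shorter solution.

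\subsection{Shortening Blocks}

We use the theorem of Bel'tyukov and Lipshitz \cite{Bel76,Lip78}: the existential theory of the natural numbers with $0$, $1$, addition, order and divisibility is decidable.

It follows that for an existentially defined set $D\subseteq\mathbb N^d$ one can compute a \emph{basis}, that is, a finite $F\subseteq D$ such that every member of $D$ is componentwise greater than or equal to a member of $F$ (compare \cite{VJ85}). Start with $F=\emptyset$. That $F$ is not yet a basis is an existential statement. As long as it holds, search for a counterexample and add it to $F$. This process stops by Dickson's lemma.

\begin{lemma}[Blocks]\label{lem:blocks}
There is a computable function $K$ with the following property. Let $h$ solve a generalised system with at most $n$ states and at most $n$ unknowns, with no $h(u)$ empty. If some $h(u)$ has a factor $a^{K(n)+1}$, where $a$ is a letter, then a shorter solution can be obtained from $h$ by deleting occurrences of $a$ and $\bar a$.
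\end{lemma}
\begin{proof}
A \emph{block} of a word is a maximal factor in $a^+$ or in $\bar a^+$. It is \emph{inner} if it is neither a prefix nor a suffix. Call $u$ \emph{unary} if $h(u)$ is a single block. Let $\lambda_u$ be the length of the block that is a prefix of $h(u)$, or $0$ if there is none. The suffix block of $h(u)$ then has length $\lambda_{\bar u}$.

A \emph{crossing} is a tuple $\tau=(b,u,q,q',u')$, where $b\in\{a,\bar a\}$, $q$ and $q'$ are states, and each of $u,u'$ is an unknown or absent. For $\mu\in\mathbb N^U$, let $W_\tau(\mu)$ be the set of numbers
\[ \mu_{\bar u}+\mathrm{wt}(\gamma)+\mu_{u'} . \]
Here absent unknowns contribute $0$, and $\gamma$ ranges over the paths from $q$ to $q'$ whose transitions are labelled with $b$, of weight $1$, or with unknowns $x$ such that $h(x)\in b^+$, of weight $\mu_x$.

The relation $\nu\in W_\tau(\mu)$ is existentially definable. Indeed, the Parikh image of the labels of these paths is a computable finite union of sets $p_0+\mathbb Np_1+\dots+\mathbb Np_k$. The weight of each $p_j$ is an affine function of $\mu$. The weights arising from one such set are the numbers $\mathrm{wt}(p_0)+s_1+\dots+s_k$ with $\mathrm{wt}(p_j)\mid s_j$.

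For $i\ge1$ let $T(i)=\{\tau: i\in W_\tau(\lambda)\}$, and let $\mathcal T$ be the finite set of all $T(i)$. Let $D$ consist of the tuples $(\mu,(\nu_T)_{T\in\mathcal T})$ such that $\mu_u=\mu_{\bar u}$ for unary $u$, and $\nu_T\in W_\tau(\mu)$ whenever $\tau\in T\in\mathcal T$. Up to renaming, the formula defining $D$ belongs to a finite list computable from $n$. Compute a basis for each formula in the list, and let $K(n)$ bound all their entries.

The set $D$ contains $\lambda$ together with the numbers $\min\{i:T(i)=T\}$. Choose a member $(\mu,\nu)$ of the basis below this tuple. Then $\mu\le\lambda$ and $\nu_{T(i)}\le i$ for all $i$. Define $h'(u)$ by giving the prefix block of $h(u)$ length $\mu_u$, its suffix block length $\mu_{\bar u}$, and each inner block of length $i$ the length $\nu_{T(i)}$. This respects the involution. No block grows, and a block longer than $K(n)$ shrinks.

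Let $w$ be a witness for $h$, and obtain $w'$ by giving every block of length $i$ the length $\nu_{T(i)}$. Consider a path whose label is mapped to $w$ by $h$. A block $b^i$ of $w$ is either an inner block of the value of an unknown on the path, or consists of three parts, each possibly missing:
\begin{itemize}
\item the suffix block of a non-unary unknown $u$;
\item a subpath from $q$ to $q'$ labelled with $b$ and with unary unknowns;
\item the prefix block of a non-unary unknown $u'$.
\end{itemize}
In the latter case $(b,u,q,q',u')\in T(i)$. So the subpath can be replaced by one from $q$ to $q'$ for which the three parts have total length $\nu_{T(i)}$ under $h'$. The subpaths of different blocks share no step. After all replacements, the path has the same ends and $h'$ maps its label to $w'$. Since $w'$ does not depend on the path, it is a witness for $h'$.
\end{proof}

\subsection{Cutting a Solution}

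From now on, $S$ is an intersection system with state set $Q$ and $r>0$ unknowns, and $h$ is a minimal solution. ``Computable'' means computable from $S$ and the stated parameters, without knowledge of $h$.

The \emph{positions} of a word $w$ are the boundaries $0,\dots,|w|$ of its letters. A \emph{pattern} is a pair $(y,z)$ of non-empty words. Let $Z$ be a finite set of patterns that is closed under $(y,z)\mapsto(\bar z,\bar y)$, with $|yz|\le|h(u)|$ for all $(y,z)\in Z$ and $u\in U$. A position $i$ of a word is a \emph{cut} if, for some $(y,z)\in Z$, $y$ ends at $i$ and $z$ starts at $i$. A position $0<i<|h(u)|$ of $h(u)$ is \emph{doubtful} if it is not a cut but, for some $(y,z)\in Z$,
\[ i<|y|\text{ and $z$ starts at $i$},\qquad\text{or}\qquad |h(u)|-i<|z|\text{ and $y$ ends at $i$}. \]
A pattern cannot extend beyond both ends of $h(u)$ at once. Therefore:
\begin{quote}
$(*)$\quad If $h(u)$ occurs in a word $w$, then every cut of $h(u)$ is a cut of $w$, and every cut of $w$ strictly inside this occurrence is a cut or a doubtful position of $h(u)$.
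\end{quote}

A \emph{segment} of $h(u)$ is the part between two consecutive cuts. It is \emph{clean} if it contains no doubtful position. A \emph{stretch} is a maximal non-empty sequence of consecutive clean segments. Stretches in different places are considered different. Each stretch $x$ of $h(u)$ has a mirror image $\bar x$ in $h(\bar u)$.

Replace every transition labelled with an unknown $u$ by a chain of transitions spelling $h(u)$, with new intermediate states. The \emph{remainder} is obtained from this automaton by deleting, in every chain, the transitions and interior states of the stretches. The \emph{retained} states are those in $Q$, the chain states at doubtful positions, and the chain states at cuts that are not interior to a stretch.

\begin{definition}[Derived system]
The generalised system $S_Z$ has a letter $[c]$ for each $c\in A^*$, with $\overline{[c]}=[\bar c]$. Its unknowns are the stretches and its states are the retained states. There is a transition $[c]$ from $q$ to $q'$ if the remainder has a path labelled $c$ from $q$ to $q'$. Each deleted copy of a stretch $x$ becomes one transition labelled $x$. The constraints are given by the same initial and final states as in $S$.
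\end{definition}

If $h(u)$ has $d$ doubtful positions, it has at most $d+1$ stretches. A cut that is not interior to a stretch is the first cut, the last cut, or an end of an unclean segment. So each chain for $u$ contributes at most $3d+2$ retained states. Thus \emph{a bound on the number of doubtful positions gives a computable bound on the numbers of states and unknowns of $S_Z$}.

For a stretch $x$ with segments $c_1,\dots,c_l$, put $h_Z(x)=[c_1]\cdots[c_l]$. For a solution $g$ of $S_Z$, let $\hat g(u)$ be $h(u)$ with each stretch $x$ replaced by $g(x)$, with the brackets removed.

\begin{lemma}[Derivation]\label{lem:derive}
The map $h_Z$ solves $S_Z$, and $\widehat{h_Z}=h$. If $g$ solves $S_Z$, then $\hat g$ solves $S$.
\end{lemma}
\begin{proof}
Both maps respect the involution by the symmetry of $Z$, and $\widehat{h_Z}=h$ by definition.

Let $w$ be a witness for $h$ and factorise it at its cuts as $c_1\cdots c_l$. Each language of the constraint gives a path spelling $w$ in the automaton with chains. This path begins and ends in $Q$, so it traverses chains completely. By $(*)$, whenever it traverses a stretch $x$, the factors $c_j$ that it reads are exactly the segments of $x$. Every other factor $c_j$ is read in the remainder, and again by $(*)$ it is read between retained states. So there is a path in $S_Z$ with the same ends whose label $h_Z$ maps to $[c_1]\cdots[c_l]$. This word depends only on $w$, and hence is a witness.

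Conversely, take a path of $S_Z$ between states of $Q$ and expand its letter transitions into paths of the remainder. A chain can be entered only at its beginning and left only at its end. So the expanded path corresponds to a path of $S$ with the same ends. The $\hat g$-image of its label is the $g$-image of the original label without brackets. Hence removing the brackets from a witness for $g$ gives a witness for $\hat g$.
\end{proof}

\subsection{Choosing Patterns}

We write $\per(w)$ for the least period of a non-empty word $w$. Two occurrences of $w$ in a word start at least $\per(w)$ positions apart.

\begin{lemma}[Periods]\label{lem:periods}
For $m\ge1$ one can compute $\ell(m)\ge4m$ such that, if all $|h(u)|\ge2m$, then every factor of an $h(u)$ with a period at most $m$ has length at most $\ell(m)$.
\end{lemma}
\begin{proof}
Let $p^e$ be a factor of some $h(u)$, with $p$ primitive and $|p|\le m$. Suppose that $\bar p$ is a conjugate of $p$, say $p=st$ and $\bar t\bar s=ts$. Then $\bar s=s$ and $\bar t=t$. As no letter of $A$ is fixed, $s=d\bar d$ for some $d$, and the conjugate $\bar dtd$ of $p$ is fixed by the involution. So, at the cost of lowering $e$ by one, we may assume that either $\bar p=p$ or $\bar p$ is not a conjugate of $p$.

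Take $Z=\{(p,p),(\bar p,\bar p)\}$. Each value has at most $2m$ doubtful positions, so $S_Z$ has at most $n$ states and unknowns for an $n$ computable from $m$. The positions of $p^e$ at distance at least $|p|$ from both ends are not doubtful. Since $p$ is primitive, the cuts among them are exactly the multiples of $|p|$. So for $e\ge3$ some value of $h_Z$ contains $[p]^{e-2}$.

If $e-2>K(n)$, Lemma~\ref{lem:blocks} deletes letters $[p]$ and $[\bar p]$ from $h_Z$, and Lemma~\ref{lem:derive} turns the result into a solution of $S$ shorter than $h$. Hence the original exponent is at most $K(n)+3$, and $\ell(m)=(K(n)+4)m$ suffices.
\end{proof}

\begin{lemma}[Patterns]\label{lem:patterns}
Let $\ell=\ell(m)$ and suppose that all $|h(u)|\ge8\ell$. Then there is a set $Z_m$ of patterns for which
\begin{enumerate}
\item[(a)] each $h(u)$ has at most $16r$ doubtful positions,
\item[(b)] each $h(u)$ has at most $8\ell$ letters outside its stretches, and
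\item[(c)] $|h_{Z_m}|\le 2r|h|/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $u$ we find adjacent factors $y,z$ of $h(u)$ that meet at a position in $[2\ell,4\ell]$ and satisfy
\begin{equation}\label{eq:good}
|y|,|z|\le\ell,\qquad \per(y),\per(z)>m,\qquad |y|\le4\per(z),\qquad |z|\le4\per(y).
\end{equation}
Try the factors of length $4m$ on either side of position $3\ell$. They satisfy \eqref{eq:good} unless one of them has a period $q\le m$. In that case extend it to a maximal factor $v$ with period $q$. By Lemma~\ref{lem:periods}, $4m\le|v|\le\ell$. So $v$ lies within $[2\ell,4\ell]$, and has a letter $b$ before it and a letter $c$ after it. Write $v=v_1v_2$ with lengths differing by at most one, and take $y=bv_1$ and $z=v_2c$.

Let $z=z_1\cdots z_k$ and $s=\per(z)$. If $s+q<k$, then $z_k=z_{k-s}=z_{k-s-q}=z_{k-q}$, contradicting the maximality of $v$. So $s\ge k-m$. As $k\ge2m+1$, we get $s>m$ and $2s\ge k+1\ge|y|$. The argument for $y$ is symmetric, and $|y|,|z|\le\lceil\ell/2\rceil+1\le\ell$. This proves \eqref{eq:good}.

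Let $Z_m$ consist of these patterns and their mirror images. It has at most $2r$ members, all satisfying \eqref{eq:good}. Since $|y|\le4\per(z)$, at most four occurrences of $z$ start before position $|y|$. Likewise, a pattern causes at most four doubtful positions at the right end. This gives (a).

Doubtful positions are at distance less than $\ell$ from an end. The pattern chosen for $u$ gives a cut at distance between $2\ell$ and $4\ell$ from the left end of $h(u)$. The mirror image of the pattern chosen for $\bar u$ does the same at the right end. All segments between these two cuts are clean, which gives (b).

Finally, the cuts of one pattern lie beyond position $m$ and are more than $m$ apart. So $h(u)$ has at most $2r|h(u)|/m$ cuts, which gives (c).
\end{proof}

\subsection{Comparing Two Scales}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Consider a scale $m$ to which Lemma~\ref{lem:patterns} applies. For $c\in A^*$, let $\delta_c$ be the set of pairs of states of $S_{Z_m}$ joined by a transition $[c]$. Number the states and unknowns of $S_{Z_m}$, beginning with the states of $Q$ in a fixed order. The \emph{shape} of $S_{Z_m}$ consists of
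\begin{itemize}
\item its sets of numbered states and unknowns, and the involution on the unknowns,
\item its transitions labelled with unknowns, and
\item the sets $\{(\delta_c,\delta_{\bar c}):c\in A^*\}$ and $\{\delta_c:c\in A^*,\ \bar c=c\}$.
\end{itemize}
By (a), the number of possible shapes has a computable bound $\kappa$ that is independent of $m$.

By (b), the number of states of the remainder has a computable bound $\rho(m)$. Assign to a word $c$ the pair of relations that $c$ and $\bar c$ induce on all these states. There are at most $4^{\rho(m)^2}$ such pairs, and the pair of a concatenation is determined by the pairs of its factors. Deleting the part between two prefixes with equal pairs therefore preserves the pair. So every word has the same pair as a word of length less than $4^{\rho(m)^2}$. A word with $\bar c=c$ has the form $d\bar d$, and we can shorten $d$ in this way. Consequently, with $f(m)=2\cdot4^{\rho(m)^2}$, every member of the last two sets of the shape arises from a word of length at most $f(m)$, fixed by the involution in the case of the second set.

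Define
\[ m_0=1,\qquad m_{j+1}=4r\max_{i\le j}f(m_i),\qquad N(S)=16r\max_{j\le\kappa}\ell(m_j). \]
Suppose that $|h(u)|>N(S)$ for all $u$. Then Lemma~\ref{lem:patterns} applies to $m_0,\dots,m_\kappa$. So two scales $m=m_i$ and $m'=m_j$ with $i<j$ give the same shape. Identify the states and unknowns of the two derived systems by their numbers.

We define a map $\theta$ from the letters of $S_{Z_{m'}}$ to letters $[d]$ of $S_{Z_m}$ with $|d|\le f(m)$. For each pair $\{c,\bar c\}$ with $\bar c\ne c$, choose $d$ such that $(\delta_d,\delta_{\bar d})$ at scale $m$ equals $(\delta_c,\delta_{\bar c})$ at scale $m'$, and put $\theta[c]=[d]$ and $\theta[\bar c]=[\bar d]$. For $\bar c=c$, put $\theta[c]=[d]$ with $\bar d=d$ and $\delta_d=\delta_c$. Then $\theta$ respects the involution and maps transitions to transitions. Applying it to the values and witnesses of $h_{Z_{m'}}$ gives a solution $g$ of $S_{Z_m}$.

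By Lemma~\ref{lem:derive}, $\hat g$ solves $S$. By (b) at scale $m$ and (c) at scale $m'$,
\[ |\hat g|\ \le\ 8r\ell(m)+f(m)\,\frac{2r|h|}{m'}\ \le\ \frac{N(S)}2+\frac{|h|}2\ <\ |h|. \]
This contradicts the minimality of $h$.
\end{proof}

\section{Rule Schemata and the Third Occurrence}\label{sec:rules}

\subsection{Comparing Two Derivations}

In an \emph{attributed} unification problem, every explicit item also carries an expression over some algebra. A solution consists of an assignment to the variables of these expressions and a proper substitution whose edges and non-point nodes carry values. Explicit nodes keep their own attributes, and isomorphisms must preserve values.

\begin{corollary}\label{cor:attr}
Attributed quadratic unification is decidable for every class of expressions for which the solvability of finite equation systems is decidable.
\end{corollary}
\begin{proof}
Let $\mathsf{Unify}$ use only those pairings for which the equations between the attributes of $x$ and $\bar x$ have a common solution. The pairing in Lemma~\ref{lem:complete} is of this kind, because $\varphi$ and $\psi$ preserve values. In Lemma~\ref{lem:sound}, give each new item the common value of the ends of its trail.
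\end{proof}

This applies to GP~2 expressions built from constants, typed variables and list concatenation. Atoms not mentioned in the equations can be replaced with one fixed atom of the same type. What remains are word equations with regular constraints over a finite alphabet, which are decidable \cite{Sch92}.

An unconditional rule schema $\langle L,R,I\rangle$, as in \cite{HP17}, has graphs $L$ and $R$ labelled with expressions and a set $I$ of common nodes. It is applied at an injective match of an instance of $L$, provided that nodes outside $I$ have no incident edges outside the match. Let $L^X$ and $R^X$ be $L$ and $R$ with an additional $X$-edge attached to the nodes of $I$. Then $G\Rightarrow H$ holds if and only if one assignment and one proper substitution turn $L^X$ into $G$ and $R^X$ into $H$, up to isomorphism. The value of $X$ is the context of the match.

\begin{corollary}\label{cor:two}
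Consider unconditional rule schemata whose labels are built from constants, variables and list concatenation. Given two finite sequences of them, it is decidable whether there are host graphs $G$ and $H$ such that both sequences can transform $G$ into $H$. It is also decidable whether a given sequence can transform some host graph into an isomorphic one.
\end{corollary}
\begin{proof}
Give each step its own label variables and its own graph variable. Equate the right-hand graph of each step with the left-hand graph of the next. For two non-empty sequences, also equate their first graphs and their last graphs. For a cycle, which covers the case of an empty second sequence, equate the last graph with the first. Every graph variable occurs twice, so Corollary~\ref{cor:attr} applies.
\end{proof}

The schemata need not be left-linear, and their left-hand labels need not be simple.

\subsection{Undecidability}

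We use Slobodskoi's theorem \cite{Slo81} in the form of \cite[Theorem~2.1]{BW15}: there is a finitely presented group $\Gamma$ for which it is undecidable whether a given word \emph{survives}, that is, has a non-trivial image in some finite quotient of $\Gamma$. The idea of extending a fragment of a Cayley graph to a finite symmetric structure is taken from the work of Cameron, Steinberg, and Bridson and Wilton on partial permutations; see \cite{BW17}.

\begin{theorem}[Three occurrences]\label{thm:three}
The following problems are undecidable.
\begin{enumerate}
\item Does a system of two equations, with one variable occurring three times and one occurring twice, have a unifier? The same holds for proper unifiers.
\item Given three rules with constant labels, are there graphs $G$ and $H$ such that each of the rules can transform $G$ into $H$ in one step?
\end{enumerate}
\end{theorem}
\begin{proof}
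Present $\Gamma$ as a monoid with generators $s_1,\dots,s_k$, including formal inverses, and finitely many relators equal to~$1$. Let $w$ be a word in the generators. We consider graphs with edges labelled $s_1,\dots,s_k$, and call a node $p$ \emph{good} if
\begin{itemize}
\item for each $i$, exactly one $s_i$-edge leaves $p$, with target denoted by $ps_i$;
\item every relator labels a closed directed walk at $p$; and
\item $w$ labels a directed walk from $p$ to a different node.
\end{itemize}

\emph{Claim.} Suppose that an orbit $O$ of the automorphism group of a finite graph contains a good node and, for each $i$, both ends of some $s_i$-edge. Then $w$ survives.

Indeed, by symmetry all nodes of $O$ are good and have their $s_i$-successors in $O$. So the generators act on $O$. The relators act trivially and $w$ does not, which proves the claim.

A \emph{seed} is a graph $B$ without equally labelled parallel edges that has a distinguished good node, its \emph{root}, and at most $1+2k+|w|+t$ nodes, where $t$ is the total length of the relators. The finitely many seeds can be listed. If $w$ survives, let $C$ be the Cayley graph of a suitable finite quotient. The edges incident with $1$ and the walks from $1$ along $w$ and the relators form a seed in $C$. For each seed we construct an instance that is positive only if $w$ survives, and that is positive for this particular seed. A decision procedure would thus decide survival.

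(1) Let $G$ consist of $2k$ copies of $B$, with roots $p_1,\dots,p_{2k}$, and one $Y$-edge attached to all other nodes. Writing points in brackets, take the equations
\begin{align*}
G[p_1,\dots,p_{2k}]&\eqq G[p_2,\dots,p_{2k},p_1],\\
G[p_1,\dots,p_k,\,p_{k+1}s_1,\dots,p_{2k}s_k]&\eqq\bigl(X(1,\dots,k)+X(k+1,\dots,2k)\bigr)[1,\dots,2k].
\end{align*}
Let $\sigma$ be a unifier. The roots are not attached to $Y$, so they remain good in $G\sigma$. By the first equation they lie in one orbit of $G\sigma$, considered without points. By the second, exchanging the two copies of $\sigma(X)$ gives an automorphism that maps $p_i$ to $p_{k+i}s_i$. So the claim applies.

Conversely, for the seed in $C$, let $\sigma(Y)$ complete each copy of $B$ to a copy of $C$. Let $\sigma(X)$ consist of $k$ copies of $C$ with their identities as points. This is a proper unifier, because the automorphisms of $C$ act transitively on its nodes.

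(2) All three rules have the same left-hand side: $k$ copies of $B$, with a loop with a new label $m_i$ at the root $p_i$. The interface consists of the non-root nodes. The right-hand side of rule $j$ consists of the same copies of $B$ with, instead, a loop with a new label $m_i'$ at the node $t_j(i)$, where
\[ t_1(i)=p_i,\qquad t_2(i)=p_{i+1},\qquad t_3(i)=p_is_i\qquad(p_{k+1}=p_1). \]
Suppose that the rules transform $G$ into $H$ at matches $\mu_1,\mu_2,\mu_3$. Let $G^\circ$ be $G$ without the loops carrying new labels. Each step leaves this graph unchanged, if we identify recreated items with the deleted ones. The matched roots are good in $G^\circ$, since they have no incident edges outside the match.

For each new label and each isomorphism type of a graph with one point, count the loops with this label at nodes $x$ for which $G^\circ[x]$ has this type. These counts are isomorphism invariants of $G$, and likewise for $H$. Step $j$ lowers the count of $m_i$ exactly for the type of $\mu_j(p_i)$, and raises the count of $m_i'$ exactly for the type of $\mu_j(t_j(i))$. So the orbits of these two nodes in $G^\circ$ do not depend on $j$. Comparing $j=1,2,3$ shows that all $\mu_3(p_i)$ and all $\mu_3(p_is_i)$ lie in one orbit, and the claim applies.

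Conversely, for the seed in $C$, let $G$ consist of $k$ copies of $C$ with an $m_i$-loop at the identity of the $i$-th copy. The three results are isomorphic, by permuting the copies and applying automorphisms of $C$.
\end{proof}

\section{Conclusion}

We have shown that graph unification is decidable when every variable occurs at most twice, and undecidable when one variable may occur three times. The same boundary appears for ordinary graph transformation: one can decide whether two given rule sequences can have the same effect on some graph, but not whether three rules can.

Our algorithm decides unifiability, and a unifier can be read off from Lemma~\ref{lem:sound}. It does not describe all unifiers, and we have made no attempt to determine the complexity of the problem. Both are topics for future work. The first would be needed to extend the critical pair analysis of \cite{HP17} to rules whose left-hand sides contain a graph variable twice.

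\end{document}
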